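# Near-Optimal Degrees for Survivable Network Design with Parallel Edges

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the bounded degree Steiner network problem with arbitrary edge-connectivity requirements, in the model where an edge may be used several times. For every $\varepsilon>0$, we give an algorithm that either reports correctly that the degree bounds $b_v$ cannot be met, or returns a network that satisfies all requirements and has degree at most $(1+\varepsilon)b_v+\mathrm{poly}(1/\varepsilon)$ at each vertex $v$. The earlier guarantee was $\min\{b_v+3r_{\max},2b_v+2\}$, and the natural linear program cannot give a factor below $3/2$. This algorithm ignores edge costs. With costs, we obtain the same degree bound and cost at most $1+\varepsilon$ times the optimum, while satisfying every requirement above a threshold $\mathrm{poly}(1/\varepsilon)$. The running times are polynomial in the input size, $1/\varepsilon$ and the largest requirement $r_{\max}$.

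**Keywords** Approximation Algorithm · Network Design · Degree Bounds · Splitting-off · Matrix Discrepancy

## 1 Introduction

An instance of the *bounded degree Steiner network* problem consists of an undirected graph $G=(V,E)$, integer degree bounds $b_v$, integer requirements $r_{uv}$, and possibly edge costs $c_e\ge 0$. In this paper, a *Steiner network* is a multiset $H$ of edges of $G$ that contains $r_{uv}$ edge-disjoint paths between each pair $u,v$. An edge may be taken several times, and each copy counts towards the cost and the degrees. The goal is a Steiner network with $d_H(v)\le b_v$ for all $v$, as cheap as possible. We write $r_{\max}=\max r_{uv}$. Throughout, *polynomial time* means polynomial in the input size, $r_{\max}$ and $1/\varepsilon$.

Deciding feasibility includes the Hamiltonian path problem, so some degree violation must be allowed. The question is how much. After a sequence of works [12,15,13], Lau and Zhou [14] obtained degree at most $\min\{b_v+3r_{\max},2b_v+2\}$ at twice the optimal cost, with or without parallel copies. For small requirements, this is close to best possible. For large requirements it loses a factor of two, even without costs. These algorithms all round the same linear program, whose degree gap is at least $3/2$ (see Section 8).

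Our main result is that, when parallel copies are allowed, the factor can be made arbitrarily close to one, with an additive term independent of the requirements.

**Theorem 1** *There is a polynomial time algorithm that, given an instance and $\varepsilon\in(0,1]$, either reports correctly that no Steiner network satisfies the degree bounds, or returns a Steiner network $H$ (with parallel copies, and with no cost guarantee) such that $d_H(v)\le(1+\varepsilon)b_v+C$ for all $v$. Here $C=\mathrm{poly}(1/\varepsilon)$.*

Let $\Delta^*$ be the least possible maximum degree of a Steiner network. Running the algorithm with uniform bounds $\Delta=1,2,\dots$ and $\varepsilon=\Delta^{-\gamma}$ gives maximum degree $\Delta^*+O((\Delta^*)^{1-\gamma})$, for an absolute constant $\gamma>0$.

The second result controls the cost as well, but it guarantees only the large requirements.

**Theorem 2** *There is a polynomial time algorithm that, given a feasible instance and $\varepsilon\in(0,1]$, returns a multiset $H$ of edges of cost at most $(1+\varepsilon)\,\mathrm{opt}$, such that $d_H(v)\le(1+\varepsilon)b_v+C$ for all $v$ and every requirement $r_{uv}\ge C$ is satisfied. Here $C=\mathrm{poly}(1/\varepsilon)$, and $\mathrm{opt}$ may be taken to be the value of the linear program (LP) below.*

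In particular, this is a $(1+\varepsilon,(1+\varepsilon)b_v+C)$-approximation when every nonzero requirement is at least $C$. We have not tried to optimize the exponent in $C$.

### 1.1 Related Work

Jain [8] gave a 2-approximation for the problem without degree bounds, and his iterative rounding method underlies [12–15]. Degree violation one is known for Steiner trees without costs [5] and for spanning trees with costs [22].

For a uniform requirement $k$ with parallel copies, Karlin, Klein, Oveis Gharan and Zhang [9] obtained cost ratio $1+O(1/\sqrt k)$, and Hershkowitz, Klein and Zenklusen [7] obtained $1+O(1/k)$. Kumar and Swamy [11] added degree bounds in the uniform spanning case, and asked about more general requirements.

Our rounding uses the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [19], in the algorithmic form of Ezeunala and Jiang [4]. The idea of first lowering effective resistances by adding shortcuts is due to Anari and Oveis Gharan [1], who used it to find thin trees. A proof of the strong thin tree conjecture was announced recently [21], but we do not use it.

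## 2 Technical Overview

### 2.1 The Linear Program and Our Approach

We identify a multiset of edges with its multiplicity vector. For $x\in\mathbb R_+^E$, let $d_x(S)=x(\delta(S))$, and let $\lambda_x(u,v)$ be the minimum of $d_x(S)$ over the sets $S$ separating $u$ from $v$. Put $f(S)=\max\{r_{uv}:u\in S,\ v\notin S\}$, with $f(\emptyset)=f(V)=0$. Every function of this form is *skew supermodular*: $f(X)+f(Y)$ is at most $f(X\cap Y)+f(X\cup Y)$ or at most $f(X-Y)+f(Y-X)$. The standard relaxation is

$$
\text{(LP)}\qquad \min\ c(x)\quad\text{s.t.}\quad d_x(S)\ge f(S)\ \ \forall S,\qquad d_x(v)\le b_v\ \ \forall v,\qquad 0\le x\le r_{\max}.
$$

Its degree gap comes from the interaction of small and large requirements. A vertex with requirement one can be served by half a unit of a large flow passing through it. An integral network cannot do this.

Our proof has three ingredients.

1. *Small requirements.* Up to an additive constant in the degrees, it is enough to enforce them on the subtrees of one depth-first search tree (Lemma 1).
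2. *A stronger relaxation.* At subtrees with a small boundary, we ask for a distribution over small integral *bundles* of boundary edges. The relevant subtrees depend on $x$, so these constraints are generated inside the ellipsoid method, as in [3].
3. *Large requirements.* We round one binary digit at a time, as in [16]. In each step, a bounded number of splitting-off operations at each vertex leaves only edges whose ends were highly connected (Lemma 4). Shortcuts then give low effective resistance to almost all edges at each vertex of large degree (Lemma 5), and these edges are halved by matrix discrepancy.

### 2.2 Known Results

We use the following four facts.

**Fact 1 ([12])** *Let $g=f-d_F$, where $f$ is defined by pairwise requirements and $F$ is any multigraph on $V$. Suppose $x\in[0,1]^E$ and $d_x(S)\ge g(S)$ for all $S$. Then one can find in polynomial time $J\subseteq E$ with $d_J(S)\ge g(S)$ for all $S$, $c(J)\le2c(x)$, and $d_J(v)\le2\lceil d_x(v)\rceil+3$ for all $v$.*

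We use this only with $g\le1$, so entries of $x$ above one can be truncated.

To *split off* two edges $uv,vw$ at $v$ is to replace them by $uw$. Loops are always discarded.

**Fact 2 (Mader [17])** *If $v$ is incident with no bridge and $d(v)\notin\{0,3\}$, then some pair of edges at $v$ can be split off without changing $\lambda(u,u')$ for any $u,u'\ne v$.*

In an Eulerian graph, meaning one with all degrees even, every vertex can therefore be split off completely.

**Fact 3 ([4])** *Given rational symmetric matrices $A_1,\dots,A_N$ of rank at most one, one can find in polynomial time signs $\xi_i\in\{\pm1\}$ with $\|\sum_i\xi_iA_i\|\le13\|\sum_iA_i^2\|^{1/2}$.*

**Fact 4 (multiplicative weights [23])** *Suppose each member of a set of "plans" has losses $a_1,\dots,a_N$ with $0\le a_i\le WB_i$, where $B_i>0$ are budgets. Suppose that for any positive multipliers $\mu_i$, an oracle finds a plan with $\sum\mu_ia_i\le\frac12\sum\mu_iB_i$. Then $\mathrm{poly}(W,N)$ oracle calls give a list of plans whose average $i$-th loss is at most $B_i$ for every $i$.*

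From now on, $\varepsilon$ is below a suitable absolute constant, $O(\cdot)$ hides absolute constants, and $C$ denotes quantities bounded by a polynomial in $1/\varepsilon$. It suffices to prove the theorems with $O(\varepsilon)$ in place of $\varepsilon$.

## 3 Algorithm and Analysis

In this section we prove Theorem 1, assuming one rounding lemma. We may assume that $G$ is connected. Fix a depth-first search tree, and let $S_v$ be the set of descendants of $v$, including $v$. We call these sets *subtrees*. Every edge of $G$ joins a vertex, its *lower end*, to an ancestor, its *upper end*.

### 3.1 Small Requirements

The next lemma uses the highest edges leaving each subtree, a device of Khuller and Vishkin [10].

**Lemma 1** *Let $K\ge1$ be an integer, and suppose $d_H(S_v)\ge\min\{f(S_v),K\}$ for all $v$. Then one can add edges to $H$, raising each degree by at most $K(K+1)$, so that $\lambda_H(u,u')\ge\min\{r_{uu'},K\}$ for all $u,u'$.*

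*Proof* Order the edges of $H$ by their upper ends, highest first, breaking ties in a fixed way. Let $Q_v$ consist of the first $\min\{K,d_H(S_v)\}$ edges leaving $S_v$. For each child $w$ of $v$, add $K$ copies of the tree edge $vw$ if some edge of $Q_v$ has its lower end in $S_w$. There are at most $K$ such children, which gives the degree bound. In the rest of the proof, $d_H$ refers to the original $H$.

If $e\in Q_v$ has its lower end in $S_w$, then $e\in Q_w$, because every earlier edge leaving $S_w$ also leaves $S_v$. Hence the whole tree path from $v$ to the lower end of $e$ has been added $K$ times.

Let $X$ separate $u$ from $u'$. We may assume that no added edge crosses $X$. Then, for every $v$, the lower ends of $Q_v$ lie on the same side of $X$ as $v$. Let $p$ be the lowest among the common ancestors of $u,u'$ that satisfy $d_H(S_p)\le K$; the root is one such ancestor. By symmetry, assume $p\notin X$ and $u\in X$.

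Let $v$ be the highest vertex of $X$ on the tree path from $u$ to $p$. Then $|Q_v|\ge\min\{r_{uu'},K\}$. This follows from the hypothesis if $u'\notin S_v$, and from the choice of $p$ otherwise.

Each $e\in Q_v$ has its lower end in $X$. So $e\notin Q_p$, which means that $e$ does not leave $S_p$. The upper end of $e$ therefore lies on the path above $v$, and is outside $X$. Thus all of $Q_v$ crosses $X$. □

### 3.2 A Stronger Relaxation

Fix an integer $k\ge2$. Call a family $\mathcal S$ of subtrees *admissible* if $V\in\mathcal S$ and $f(S)<k$ for all $S\in\mathcal S$. The *parts* of $P\in\mathcal S$ are the maximal members of $\mathcal S$ properly contained in $P$. Let $B_P$ be the set of vertices of $P$ that lie in none of its parts. The sets $B_P$ partition $V$, and every pair with $r_{uv}\ge k$ lies in one of them.

The *piece* $G_P$ is obtained from $G$ by contracting $V-P$, if it is nonempty, to a node $o$, and each part $S$ to a node $\sigma_S$, called a *center*. No two centers are adjacent.

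Each center $\sigma_S$ has *slots*, whose *demands* sum to $f(S)$:

- If $f(S)=0$, there is no slot.
- If $1\le f(S)\le4$, there is one slot.
- If $f(S)>4$, the first slot has demand 3 or 4, and all others have demand 2.

A *bundle* $\beta$ for a slot of demand $d$ is a multiset of between $d$ and 6 edges at its center, called *legs*, partitioned into *groups* of size at most three. Each bundle belongs to one specified slot.

The multigraph $\mathrm{ring}(\beta)$ lives on the outer ends of the legs. It has two parallel edges for each group of size two, a triangle for each group of size three, and nothing for a single leg. It is Eulerian and has at most six edges. Replacing each ring edge by its two legs uses each leg at most twice.

A *fractional design* on $G_P$ is a pair $(w,y)$, where $w\ge0$ is a vector on the edges of $G_P$ and $y$ is a probability distribution on the bundles of each slot. Its *usage* and *capacity* are

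$$
x=w+\sum_\beta y_\beta\,\beta,\qquad \hat x=w+\frac12\sum_\beta y_\beta\,\mathrm{ring}(\beta).
$$

Let $Q_{\mathcal S}$ be the set of feasible solutions $x$ of (LP) with the following property. For each $P\in\mathcal S$, the restriction of $x$ to $G_P$ is the usage of a fractional design with $\lambda_{\hat x}(u,v)\ge r_{uv}$ for all $u,v\in B_P$ such that $r_{uv}\ge k$.

There are polynomially many bundles, and the constraints on $(x,w,y)$ can be separated by minimum cut computations. Hence we can separate over the projection $Q_{\mathcal S}$ in polynomial time, with inequalities of polynomial size [6].

**Lemma 2** *Every integral solution of (LP) lies in $Q_{\mathcal S}$ for every admissible $\mathcal S$.*

*Proof* Restrict the solution to $G_P$ and treat the centers in turn. While a center has edges, do the following.

- If it is incident with a bridge, delete the bridge and record it as a group of size one.
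- Otherwise, if its degree is not three, split off a pair by Fact 2 and record the pair as a group.
- Otherwise, record the last three edges as a group and stop.

Connectivities of at least two between vertices of $B_P$ are preserved. At the end, replace each center of degree three by a triangle of weight $\frac12$, which does not change these connectivities.

Merge single legs into pairs as far as possible; this only adds ring edges. All groups at a center are now pairs, except for at most one single leg and at most one triple. They contain at least $f(S)$ legs in total.

If there is one slot, add groups to it until its demand is met. This takes at most six legs. If there are several slots, let $d$ be the first demand. Put the exceptional groups in the first slot and add pairs until it has at least $d$ legs. It then has at most $d+1$ legs. The number of remaining legs is even and at least $f(S)-d-1$, hence at least $f(S)-d$. So every other slot can receive a pair.

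Put all edges not used in a bundle into $w$. This attaches the unused groups to their center again, which does not decrease any connectivity. □

Most of the work lies in the following lemma, which is proved in Section 4.

**Lemma 3** *Given a fractional design with usage $x=O(r_{\max})$ and capacity $\hat x$, one can find in polynomial time an integral vector $z\ge0$ on the edges of the piece with the following properties, where $C_0=\mathrm{poly}(1/\varepsilon)$ does not depend on $k$.*

1. *$\lambda_z(u,v)\ge(1-\varepsilon)\lambda_{\hat x}(u,v)-C_0$ for all non-centers $u,v$.*
2. *$d_z(v)\le(1+\varepsilon)d_x(v)+C_0$ for every non-center $v$.*
3. *$f(S)\le d_z(\sigma_S)\le O(d_x(\sigma_S))+C_0$ for every center $\sigma_S$.*

### 3.3 The Algorithm

Set $k=\lceil C_0/\varepsilon\rceil$ and $s=k/\varepsilon$. Define the admissible family

$$
\mathcal S(x)=\{S_v:\ f(S_v)<k\ \text{ and }\ d_x(S_v)\le s\}.
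$$

In its pieces, $o$ and the centers have $x$-degree at most $s$. By Lemma 3, their degrees in the vectors $z_P$ below are at most some integer $s_1$ with $s\le s_1=O(s)$. Put $s_2=s_1(s_1+1)$ and $K=\lceil s_2/\varepsilon\rceil\ge k$. Call a subtree $S$ *wide* if $f(S)<k$ and $d_x(S)>s$.

**Algorithm 1: Bounded Degree Steiner Network**

1. Find $x$ with $x\in Q_{\mathcal S(x)}$, or report infeasibility.
2. For each $P\in\mathcal S(x)$, take a fractional design that witnesses this membership, add $4\varepsilon x$ to its vector $w$, and round it to $z_P$ by Lemma 3.
3. Set $H=\emptyset$. For each $P\in\mathcal S(x)$, from the largest to the smallest:
   - (a) Call a part of $P$ *blocked* if it contains an end of an edge of $H$.
   - (b) Discard the edges of $z_P$ at $o$ and at the centers of blocked parts. Add the remaining edges to $H$.
4. For each edge added from some $z_P$ at a center $\sigma_S$, add one copy of the tree path from its lower end to the top vertex of $S$.
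5. Add $k$ copies of an edge set $J$ that leaves every wide subtree and satisfies $d_J(v)\le2d_x(v)/s+5$ for all $v$.
6. For each $v$ with $d_H(S_v)<f(S_v)$, add $K$ copies of the tree edge above $v$.
7. Apply Lemma 1 and return $H$.

*Proof of Theorem 1* We follow the steps of the algorithm.

*Step 1.* Run the ellipsoid method. At a query point $x$, separate over $Q_{\mathcal S(x)}$, and stop if $x$ belongs to it. By Lemma 2, every generated inequality is valid for all integral solutions. So if the method ends without finding such a point, the instance is infeasible.

*Step 2.* For $u,v\in B_P$ with $r_{uv}\ge k$, Lemma 3 gives

$$
\lambda_{z_P}(u,v)\ge(1-\varepsilon)(1+4\varepsilon)r_{uv}-C_0\ge(1+\varepsilon)r_{uv}.\tag{1}
$$

It also gives $d_{z_P}(v)\le(1+O(\varepsilon))b_v+C_0$ for $v\in B_P$.

*Step 3.* The edges added for $P$ lie inside $P$, and none lies inside a part of $P$. We claim that at most $s_1$ edges added in this step leave any $P\in\mathcal S(x)$. This is trivial for $V$, so suppose it holds for $P$. An unblocked part of $P$ is left only by the edges at its center, and there are at most $s_1$ of them. A blocked part is left only by edges that leave $P$. The claim follows.

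Consequently, $P$ has at most $s_1$ blocked parts, and at most $s_2$ edges of $z_P$ are discarded. A vertex of $B_P$ receives at most $s_1$ edges from other pieces.

*Step 4.* A path added in this step can meet $B_P$ only if its edge leaves $P$. So each degree grows by at most $2s_1$. The top vertex of each unblocked part now plays the role of its center. By (1), every pair with $r_{uv}\ge K$ has connectivity at least $(1+\varepsilon)r_{uv}-s_2\ge r_{uv}$.

*Step 5.* Let $F$ contain one copy of the tree edge above each wide subtree, and two copies of every other tree edge. On nonempty proper subsets of $V$, the function $2-d_F$ is positive only on wide subtrees and their complements, where it equals one. Fact 1, applied to $x/s$, gives $J$. Each degree grows by at most $2\varepsilon b_v+5k$.

*Step 6.* Let $v$ be a child of $p\in B_P$. If $S_v$ is wide, then $d_H(S_v)\ge k>f(S_v)$ after Step 5. Otherwise we claim that $d_{z_P}(S_v)\ge f(S_v)$.

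If $S_v\in\mathcal S(x)$, then $S_v$ is a part of $P$, and the claim is property 3 of Lemma 3. If not, then $f(S_v)\ge k$. The pair attaining $f(S_v)$ has a member in $S_v\subseteq P$, so both members lie in $P$. They are not in a common part of $P$, since every part is contained in $S_v$ or disjoint from it. Hence both lie in $B_P$, and the claim follows from (1).

So Step 6 acts on $v$ only if a discarded edge of $z_P$ leaves $S_v$. This happens for at most $s_2$ children of $p$, and each degree grows by at most $K(s_2+1)$.

*Step 7.* The hypothesis of Lemma 1 now holds, so all requirements up to $K$ are met as well. Summing the increases gives $d_H(v)\le(1+O(\varepsilon))b_v+\mathrm{poly}(1/\varepsilon)$. □

## 4 Proof of Lemma 3

### 4.1 Three Lemmas

The first lemma is proved in Section 5.

**Lemma 4** *Let $G$ be an Eulerian multigraph and $K\ge1$. One can partition its edges into trails in polynomial time so that the following hold, where $G^*$ has one edge joining the ends of each open trail.*

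1. *$\lambda_{G^*}(u,v)\ge\lambda_G(u,v)-K$ for all $u,v$.*
2. *Each vertex occurs at most $K/2$ times in total as an interior vertex of a trail.*
3. *$\lambda_G(u,v)\ge K/2$ for every edge $uv$ of $G^*$.*

For the next two lemmas, $E$ is a multiset of edges, and $T$ is a separate forest that connects the two ends of every edge of $E$. A weighted graph $D$ is an *$M$-shortcut graph* if

$$
d_D(S)\le d_E(S)+M\,d_T(S)\quad\text{for all } S.
$$

Let $R_D(e)$ be the effective resistance between the ends of $e$ in $E+D$, where weights are conductances and the edges of $E$ have weight one. Given $\tau\in(0,1)$, call $e\in E$ *good* if $R_D(e)\le\tau$, and *bad* otherwise. The second lemma is proved in Section 6.

**Lemma 5** *For some integer $M=\mathrm{poly}(1/\tau)$, one can find in polynomial time an $M$-shortcut graph for which each vertex $v$ is incident with at most $\tau\,d_E(v)+M$ bad edges.*

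**Lemma 6** *The following can be done in polynomial time.*

*(a) Let $L$ be a rational positive semidefinite matrix. Let $a_{ij}$, for $i\le N$ and $j\le t$, be rational vectors with $\sum_{i,j}a_{ij}a_{ij}^\top\preceq L$ and $a_{ij}a_{ij}^\top\preceq\tau L$. Then one can find signs $\xi_i$ such that, for every $j$ and every vector $p$,*

$$
\Big|\sum_i\xi_i\langle a_{ij},p\rangle^2\Big|\le26\,t\sqrt\tau\;p^\top Lp .
$$

*(b) Let $D$ be an $M$-shortcut graph, and let $y\ge0$ be supported on good edges. Then one can round each entry of $y$ up or down to obtain $z$ with $c(z)\le c(y)$ and, for all $S$,*

$$
|d_z(S)-d_y(S)|\le O(\sqrt\tau)\,\big(d_E(S)+M\,d_T(S)\big).
$$

*Proof* (a) Compute a rational matrix $U$ with $\mathrm{rank}(L)$ rows and $\frac12I\preceq ULU^\top\preceq I$. Let $u_i$ be the concatenation of $Ua_{i1},\dots,Ua_{it}$. Then $\|u_i\|^2\le t\tau$ and $\sum_iu_iu_i^\top\preceq tI$. Fact 3 gives signs with $\|\sum_i\xi_iu_iu_i^\top\|\le13t\sqrt\tau$, and the same bound holds for each diagonal block.

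Every $p$ equals $U^\top p'$ modulo $\ker L$ for some $p'$, and $\|p'\|^2\le2p^\top Lp$. Evaluating the $j$-th block at $p'$ proves the claim.

(b) Let $L$ be the Laplacian of $E+D$. The signed incidence vector $a_e$ of a good edge satisfies $a_ea_e^\top\preceq\tau L$, and $\mathbf 1_S^\top L\mathbf 1_S\le2d_E(S)+Md_T(S)$.

First round $y$ down to multiples of $2^{-h}$, where $h=\lceil\log_2(1/\tau)\rceil$. For $j=h,\dots,1$, apply (a) with $t=1$ to the edges whose value is an odd multiple of $2^{-j}$, and move each value by $\xi_e2^{-j}$. Reverse all signs if the cost would increase. The errors form a geometric series. □

### 4.2 One Halving Step

A *state of order $q$* consists of an integral vector $w\ge0$ on the piece and a list of $q$ bundles for each slot. Summing over all listed bundles, put

$$
x=w+\sum\beta,\qquad \hat G=2w+\sum\mathrm{ring}(\beta).
$$

The multigraph $\hat G$ is Eulerian, and $\lambda_{\hat G}\le2\lambda_x$. Call a bundle *trivial* if its ring is empty. For even $q$, we construct a state of order $q/2$, whose data carry primes.

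*Preparation.* Let $\tau=\varepsilon^2$, let $M$ be as in Lemma 5, and in this section let $K=\lceil M/\varepsilon\rceil$. Apply Lemma 4 to $\hat G$, and let $E$ be the edge set of $G^*$. The vector $4x/K$ has connectivity at least one between the ends of each edge of $E$. So Fact 1 gives a forest $T$ in the piece that connects these pairs, with

$$
M\,d_T(v)\le8\varepsilon\,d_x(v)+5M.\tag{2}
$$

Apply Lemma 5 to $E$ and $T$.

*Failed bundles.* A bundle *survives* if each of its ring edges is a trail by itself and is good. Otherwise it *fails*, and we charge it to an end $v$ of an offending ring edge. If that edge lies on a longer trail, we choose an end at which the trail continues. A vertex $v$ is charged at most $K+\tau d_E(v)+M$ times.

In the list of its slot, replace each failed bundle by a trivial bundle consisting of $d$ single legs to the charged vertex, where $d\le4$ is the demand. Let $E_0\subseteq E$ consist of the ring edges of the surviving bundles, and let $E_1=E-E_0$.

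*Rounding $E_1$.* Apply Lemma 6(b) to the vector with value $\frac14$ on the good edges of $E_1$, and give the bad edges value one. This yields $z\in\{0,1\}^{E_1}$. Let $w'$ consist of $M$ copies of $T$ and the trails with $z_e=1$. Each ring edge on these trails is replaced by its two legs.

*Halving the lists.* Pair up the $q$ bundles of each slot, so that at most one pair contains both a trivial and a nontrivial bundle. For a non-center $v$, let $n_v$ be the number of legs at $v$ in the current lists. Let $L$ be the direct sum of the Laplacian of $E+D$ and the diagonal matrix with entries $n_v+1/\tau$.

Give each bundle twelve vectors, padding with zeros. Six are the incidence vectors of its ring edges, in the first summand. Six are the unit vectors of the outer ends of its legs, in the second summand. Apply Lemma 6(a) with one index $i$ per pair and $t=24$. Keep the first bundle of pair $i$ if $\xi_i=1$, and the second otherwise.

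For every $S$, the number of kept ring edges leaving $S$ is then within $O(\varepsilon)(d_E(S)+Md_T(S))$ of $\frac12d_{E_0}(S)$. The number of kept legs at $v$ is at most $(\frac12+O(\varepsilon))n_v+O(1/\varepsilon)$.

*Connectivity.* Consider the graph formed by $2z$, $2M$ copies of $T$, and the kept ring edges. At least $(\frac12-O(\varepsilon))d_E(S)$ of its edges leave each set $S$. Its edges correspond to edge-disjoint trails in $\hat G'$. By Lemma 4,

$$
\lambda_{\hat G'}(u,v)\ge\big(\tfrac12-O(\varepsilon)\big)\lambda_{\hat G}(u,v)-C.\tag{3}
$$

*Degrees.* At any node $v$, Lemma 5, Lemma 6(b) and (2) give

$$
d_z(v)\le\tfrac14d_{E_1}(v)+O(\varepsilon)d_x(v)+C .
$$

Interior occurrences on trails add at most $K$, and the copies of $T$ are bounded by (2).

For a non-center $v$, the degree $d_{E_1}(v)$ is at most $2d_w(v)$ plus twice the number of legs of failed bundles at $v$. Also, $n_v$ exceeds the number of surviving legs at $v$ by at most four times the charge of $v$. Adding these contributions,

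$$
d_{x'}(v)\le\big(\tfrac12+O(\varepsilon)\big)d_x(v)+C.\tag{4}
$$

Now let $\sigma$ be a center with $m_\sigma$ slots and $F_\sigma$ failed bundles. Then $d_{E_1}(\sigma)\le2d_w(\sigma)$ and $d_x(\sigma)\le d_w(\sigma)+6qm_\sigma$. The ring edges of a failed bundle put at most twelve legs into $w'$. Hence

$$
d_{w'}(\sigma)\le\big(\tfrac12+O(\varepsilon)\big)d_w(\sigma)+O(\varepsilon)\,q\,m_\sigma+12F_\sigma+C.\tag{5}
$$

### 4.3 Iterating the Step

Round the given fractional design to multiples of $2^{-h}$, keeping the total in each slot equal to one. For a polynomially large $2^h$, this changes every cut of the usage and of the capacity by at most one. Multiplying by $2^h$ gives a state of order $2^h$.

For $j=h,\dots,1$, apply the halving step to the state of order $2^j$ with parameter $\varepsilon_j=\varepsilon/(Aj^2)$, where $A$ is a large absolute constant. All the multigraphs involved have polynomial size. Output the vector $x$ of the final state, which has order one.

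Divide (3), (4) and (5) by the new order $q/2$. The multiplicative errors accumulate to a factor between $1-\varepsilon$ and $1+\varepsilon$. The additive errors accumulate to

$$
\sum_{j\ge1}2^{-j}\,\mathrm{poly}(j/\varepsilon)=\mathrm{poly}(1/\varepsilon).
$$

Since $\lambda_x\ge\lambda_{\hat G}/2$ in the final state, properties 1 and 2 follow. The output contains one bundle for each slot, which gives the lower bound in property 3.

For the upper bound, fix a slot. Suppose that $a$ of its $q$ bundles are nontrivial and that $F$ of them fail. Then at most $(a-F+1)/2$ of the $q/2$ kept bundles are nontrivial. So the nontrivial fraction falls by at least $(F-1)/q$. Summing over the steps gives

$$
\sum F/q\le1+\sum 1/q\le2 .
$$

Thus the two middle terms of (5) contribute $O(m_\sigma)$ in total, and so do the final bundles. As $m_\sigma$ is at most the original usage degree of $\sigma$, property 3 follows. □

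## 5 Proof of Lemma 4

We first show that certain cycles can be removed at little cost to all local connectivities at once. Results of this kind for a single connectivity threshold go back to Okamura [20] and Mader [18]. A cycle may consist of two parallel edges.

**Lemma 7** *Let $G$ be Eulerian, let $s$ be a vertex with $\lambda_G(s,t)=d(s)$ for some $t\ne s$, and let $e,e'$ be two edges at $s$. Then one can find in polynomial time a cycle $Z$ through $e$ and $e'$ with $\lambda_{G-Z}(u,v)\ge\lambda_G(u,v)-2$ for all $u,v$.*

*Proof* Let $g(X)=\max\{\lambda_G(u,v):u\in X,\ v\notin X\}$, with $g(\emptyset)=g(V)=0$. We need

$$
d_{G-Z}(Y)\ge g(Y)-2\quad\text{for all }Y.\tag{6}
$$

We use induction on $|V|$. The case $|V|=2$ is trivial.

*Case 1: some $X$ with $2\le|X|\le|V|-2$ has $d(X)=g(X)$.* We may assume $s\notin X$. Contraction does not decrease connectivities, so induction gives a cycle through $e,e'$ in $G/X$. If it avoids the contracted vertex, let it be $Z$.

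Otherwise it uses two edges of $\delta(X)$. Apply induction to these two edges in $G/(V-X)$, with the contracted vertex in the role of $s$. The hypothesis holds because $d(X)=g(X)$. Let $Z$ be the union of the two cycles.

Put $\theta=d_Z(X)\in\{0,2\}$. Then (6) holds for supersets of $X$, and $d_{G-Z}(Y)\ge g(Y)-\theta$ for $Y\subseteq X$. For any other $Y$, after complementing it if necessary, we have $g(X)+g(Y)\le g(X\cap Y)+g(X\cup Y)$. By submodularity of cuts,

$$
d_{G-Z}(Y)\ge\big(g(X\cap Y)-\theta\big)+\big(g(X\cup Y)-2\big)-\big(g(X)-\theta\big)\ge g(Y)-2 .
$$

*Case 2: there is no such set.* Every minimum $u$–$v$ cut then has a singleton side, so $\lambda_G(u,v)=\min\{d(u),d(v)\}$. By parity, $d(Y)\ge g(Y)+2$ whenever $2\le|Y|\le|V|-2$.

We may take $t$ to have maximum degree in $V-s$. Let $w\neq t$ have minimum degree in $V-s$, and split it off completely by Fact 2. No two edges at $s$ are paired, since $\lambda(s,t)=d(s)$ is preserved. Induction therefore gives a cycle through the edges that contain $e$ and $e'$.

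This cycle lifts to a closed trail in $G$ that can repeat only $w$. Starting from $s$, omit the portion between the first and last visits to $w$. Call the resulting cycle $Z$.

To check (6), assume $w\in Y\ne V$.

- If $Y\not\subseteq\{w,s\}$, then $g(Y)$ is attained by a pair that avoids $w$, and induction gives (6).
- If $Y$ or its complement is a singleton, then $d_Z(Y)\le2$.
- In the remaining case, $Y=\{w,s\}$, $d_Z(Y)\le4$, and $d(Y)\ge g(Y)+2$.

A set for Case 1 can be found by minimum cut computations with two vertices prescribed on each side. The two recursive calls are on smaller graphs with $|V|+2$ vertices in total, so there are polynomially many calls. □

*Proof of Lemma 4* We maintain an Eulerian graph $G'$ on a set $V'$ of remaining vertices. Its edges are edge-disjoint trails of $G$, and $\lambda_{G'}\ge\lambda_G$ on $V'$. Initially $G'=G$.

Using minimum cuts, find an inclusion-minimal nonempty set $S\subseteq V'$ with $d_{G'}(S)<K$. For $\emptyset\ne X\subsetneq S$, the number of edges between $X$ and $S-X$ is

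$$
\tfrac12\big(d_{G'}(X)+d_{G'}(S-X)-d_{G'}(S)\big)>K/2 .
$$

Hence any two vertices of $S$ have connectivity at least $K/2$ in $G$.

Suppose $\delta(S)\neq\emptyset$. By Fact 2, applied in $G'/S$, the edges of $\delta(S)$ can be paired so that splitting off the pairs preserves all connectivities on $V'-S$. We realize these pairs by disjoint paths through $S$.

Contract $V'-S$ to a vertex $s$. By the minimality of $S$, we have $\lambda(s,t)=d(s)$ for every $t\in S$. Apply Lemma 7 to the pairs one after another, removing the cycle each time. Its hypothesis persists, since $d(s)$ falls by two and $\lambda(s,t)$ falls by at most two. Concatenate the edges of each cycle into one trail. This trail becomes an edge of $G'$ if it is open, and is set aside if it is closed.

Now move the remaining edges inside $S$ to $G^*$, delete $S$, and repeat. Property 3 holds for the moved edges.

A vertex of $S$ becomes interior at most once on each of fewer than $K/2$ cycles, and at no other time. This is property 2.

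Two vertices of $S$ lose at most $d_{G'}(S)<K$ in connectivity. A vertex of $S$ and a vertex of $V'-S$ have connectivity less than $K$ in $G$. This is property 1. □

## 6 Proof of Lemma 5

We need to group nearby endpoints at many distance scales at once. The next lemma bounds the number of groups without a factor for the number of scales. Its potential argument is modeled on the analysis of light spanners, as in [2].

**Lemma 8** *Let $T$ be a forest and $0<\rho\le1$. For finitely many integers $i$, let $E_i$ be a set of extra edges, each joining two vertices in one component of $T$. All edges have positive lengths $\ell$, and those of $E_i$ have length at most $2^i$. Let $\mathrm{dist}_i$ be the distance in $T\cup\bigcup_{j<i}E_j$.*

*Let $N_i$ be a set of vertices at pairwise $\mathrm{dist}_i$-distance greater than $\rho2^i$. Suppose each $a\in N_i$ satisfies one of the following.*

1. *Some edge $ab\in E_i$ has $\mathrm{dist}_i(a,b)>\ell(ab)+\rho2^i$.*
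2. *The vertex $a$ is joined by $E_i$ to more than $20/\rho$ vertices of $N_i$.*

*Then $\sum_i2^i|N_i|=O(\rho^{-3})\,\ell(T)$.*

*Proof* We may assume that $T$ is a tree. Regard edges as line segments, and let $X_i$ be the metric space formed by $T\cup\bigcup_{j<i}E_j$. Put $\eta=\rho/10$ and $q=\lceil\log_2(6/\eta)\rceil$.

We process the indices in one residue class modulo $q$, in increasing order. At index $i$, write $h=2^i$. We maintain a finite metric tree $\Gamma$ and a 1-Lipschitz map from $\Gamma$ to $X_i$, such that every vertex is within $\eta h$ of the image. Initially $\Gamma=T$. We will restore this invariant for index $i+q$ while shortening $\Gamma$ by $\Omega(\eta^2h)\max\{|N_i|-1,0\}$.

*Trimming.* Root $\Gamma$. Let $\Gamma_1$ be the subtree consisting of the root and all points that have a descendant at distance $h$. Every point of $\Gamma$ is within $h$ of its projection to $\Gamma_1$. Write the removed length as $n_0\eta h$.

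Call a point of $\Gamma_1$ *special* if it is the root, a branch point of $\Gamma_1$, or the projection of a point at distance more than $\eta h$ from $\Gamma_1$. There are at most $n_0$ points of the last kind, and they include all leaves of $\Gamma_1$ other than the root. So the special points cut $\Gamma_1$ into at most $2n_0$ arcs.

For each vertex $v$, choose $v'\in\Gamma$ whose image is within $\eta h$ of $v$, and let $v^*$ be the projection of $v'$. The image of $v^*$ is within $(1+\eta)h$ of $v$. If $v^*$ is not special, it is within $2\eta h$.

The points $a'$ for $a\in N_i$ are more than $8\eta h$ apart. Hence at most $n_0$ of them are farther than $\eta h$ from $\Gamma_1$. Discard those vertices $a$. For the others, the points $a^*$ are more than $6\eta h$ apart. Also discard $a$ if $a^*$ is within $4h$ of a special point. This removes $O(1/\eta)$ vertices per arc, or at most one vertex if $\Gamma_1$ is a single point. The remaining set $N'$ satisfies

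$$
|N'|\ge|N_i|-1-O(n_0/\eta).
$$

For $a\in N'$, let $Z_a$ be the segment of length $8h$ centered at $a^*$. It contains no special point.

*Finding an exchange.* For an edge $ab\in E_i$, consider the shortest walk from the image of $a^*$ to $a$, followed by $ab$, followed by the shortest walk from $b$ to the image of $b^*$. Its length $\omega$ is at most $3h$. We claim that for each $a\in N'$, we can choose $b$ so that either $b^*\notin Z_a$, or $b^*\in Z_a$ is at distance at least $\omega+\eta h$ from $a^*$.

Under condition 1, take the given $b$. If $b^*\in Z_a$, then $\omega\le\ell(ab)+4\eta h$. The distance from $a^*$ to $b^*$ is at least $\mathrm{dist}_i(a,b)-4\eta h>\ell(ab)+6\eta h$, as required.

Under condition 2, the points $b^*\in Z_a$ with $b\in N_i$ are more than $6\eta h$ apart. There are fewer than $20/\rho$ of them, so some neighbor has $b^*\notin Z_a$.

*Making the exchanges.* Each segment $Z_a$ meets $O(1/\eta)$ others, so $\Omega(\eta|N'|)$ of them are pairwise disjoint. Among these, draw an arc from $a$ to $\tilde a\neq a$ if the point $b^*$ chosen for $a$ lies in $Z_{\tilde a}$. This digraph has out-degree at most one, so it is 3-colorable. Let $N''$ be a largest color class.

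For each $a\in N''$ in turn, attach a new segment of length $\omega$ between $a^*$ and $b^*$, and map it along the walk above. By the choice of $N''$, both points are still present, and $Z_a$ is intact with nothing else attached to it.

If $b^*\notin Z_a$, the new cycle contains one half of $Z_a$, of length $4h$, and we delete the interior of that half. Otherwise we delete the open segment between $a^*$ and $b^*$. In both cases we get a tree that is shorter by at least $\eta h$.

Every vertex is now within $6h\le\eta2^{i+q}$ of the image, so the invariant is restored. The total saving is at least $(n_0+|N''|)\eta h$, which is the amount claimed.

Summing over the $q$ residue classes gives

$$
\sum_i2^i\max\{|N_i|-1,0\}=O(q/\eta^2)\,\ell(T).
$$

Finally, $N_i\ne\emptyset$ implies $\rho2^i<\ell(T)$. So the sum of $2^i$ over the nonempty sets $N_i$ is at most $2\ell(T)/\rho$. □

**Lemma 9** *Let $A$ be a set of edges of weight one, let $N$ be a set of vertices, and let $m\ge1$. For each $e\in A$ and each end of $e$, add an edge of weight $m$ from that end to some vertex of $N$ (possibly a loop). Then the effective resistances of the edges of $A$ sum to at most $2|A|/m+3|N|$.*

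*Proof* Let $Q$ be the multigraph on $N$ obtained by moving each end to its assigned vertex. By Foster's theorem, the effective resistances $R^Q(e)$ of its edges sum to at most $|N|$.

Our graph arises from $Q$ by replacing each edge with a path of resistance at most three, and then identifying vertices. By monotonicity and the triangle inequality for effective resistance, each $e\in A$ has resistance at most $2/m+3R^Q(e)$. □

*Proof of Lemma 5* We use Fact 4. A plan is a weighted graph $D$, together with a path in $E\cup T$ between the ends of each edge of $D$. The *load* of an edge is the total weight routed through it. The losses and budgets are as follows.

- The load of each edge has budget $1$ on $E$ and budget $M$ on $T$.
- For each vertex $v$, the sum $\sum_{e\in\delta_E(v)}R_D(e)$ has budget $\tau^2d_E(v)+\tau M$.

Effective resistance is convex in the conductances. So the average of the graphs produced by Fact 4 is an $M$-shortcut graph that meets the vertex budgets, and the lemma follows by Markov's inequality.

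It remains to describe the oracle. Let $\alpha_e$ be the multipliers of the edges and $\mu_v$ those of the vertices. Distances are measured in $E\cup T$ with lengths $\alpha$. Let $\rho$ be a sufficiently small constant times $\tau^4$, and let $m=\lceil\rho^{-1/2}\rceil$.

For each $e\in E$, call an end $v$ with the larger multiplier its *hub*, and call the other end its *leaf*. The coefficient of $R_D(e)$ in the weighted loss is at most $2\mu_v$. If $\alpha_e>4\mu_v$, then $e$ contributes at most $\alpha_e/2$, since $R_D(e)\le1$. Otherwise, put $e$ in the class $A_i$ with $2^{i-1}<16\mu_v\le2^i$.

Choose a maximal set of leaves of $A_i$ at pairwise distance greater than $\rho2^i$, and call them *net points*. Assign each leaf to a nearest net point and each hub to itself. Add to $D$ the edges of Lemma 9, routed along shortest paths.

Any two net points used by the edges of one hub are within distance $2^i$. Let $E_i$ join all such pairs, with lengths equal to their distances. Let $N_i$ be the set of net points used by those hubs that use more than $20/\rho+1$ net points. Since $\mathrm{dist}_i$ is at least the distance in $E\cup T$, Lemma 8 applies with condition 2.

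Apart from $N_i$, each hub accounts for $O(1/\rho)$ of the assigned vertices. The routing for $A_i$ has weighted load at most $m\rho2^i|A_i|$. Moreover, $\sum_i2^i|A_i|\le32\sum_v\mu_vd_E(v)$. By Lemmas 8 and 9, the total weighted loss is at most

$$
\tfrac12\alpha(E)+O(\sqrt\rho)\sum_v\mu_vd_E(v)+O(\rho^{-1})\sum_v\mu_v+O(\rho^{-3})\,\alpha(T).
$$

For a suitable $M=O(\rho^{-3})$, this is at most half the weighted budget. All losses are at most polynomial multiples of their budgets. □

## 7 Proof of Theorem 2

In Section 4 we rounded the bad edges up. They are few at every vertex, but they may carry most of the cost. The next lemma shows that nearly all of that cost lies on edges that can be made good or rerouted cheaply. We keep the notation $E,T,\tau$ of Section 4.1.

**Lemma 10** *Let $c\ge0$ be costs on $E\cup T$. For some integer $M=\mathrm{poly}(1/\tau)$, one can find in polynomial time an $M$-shortcut graph, a set $B\subseteq E$, and a unit flow $\varphi_e$ between the ends of each $e\in B$, with the following properties.*

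1. *The flow $\varphi_e$ uses only $T$ and edges of $E$ that are strictly cheaper than $e$.*
2. *The flows put a total load of at most $M$ on each edge.*
3. *$\sum_{e\in B}(c(\varphi_e)-c_e)^++c(\{e\in E-B: e\text{ is bad}\})\le\tau c(E)+Mc(T)$.*

*Proof* We may assume $c(E)>0$. Let $\theta$ be a sufficiently small constant times $\tau^2$, and put $\rho=\theta^3$.

A plan consists of a routed graph $D$ as before, a set $B$, and for each $e\in B$ a path $P_e$ of the kind allowed in property 1. Each $P_e$ adds $\theta^2$ to the load of its edges. The loads have budget $1$ on $E$ and budget $M_0$ on $T$.

The *penalty* of $e$ is $(c(P_e)-c_e)^+$ if $e\in B$, and $c_eR_D(e)$ otherwise. The total penalty is one more loss, with budget $\frac14\tau^2c(E)+M_0c(T)$.

For the oracle, scale the multiplier of the total penalty to one. Let $\alpha$ be the edge multipliers, and put $\ell=c+\theta\alpha$. An edge with $\alpha_e>2c_e$ stays outside $B$, and its penalty is at most $\alpha_e/2$. Put every other edge of $E$ in the class $E_i$ with $2^{i-1}<2c_e\le2^i$. Such an edge has $\ell_e\le(1+2\theta)c_e\le2^i$.

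Put $e=uv\in E_i$ in $B$ if $\mathrm{dist}_i(u,v)\le\ell_e+\rho2^i$, and let $P_e$ be a path attaining this distance. Then $\ell(P_e)\le(1+6\theta)c_e$. So its penalty and its weighted load $\theta^2\alpha(P_e)$ are both $O(\theta)c_e$.

Let $A_i=E_i-B$. Let $N_i$ be a maximal set of ends of $A_i$ at pairwise $\mathrm{dist}_i$-distance greater than $\rho2^i$. Lemma 8 applies with condition 1.

Add to $D$ the edges of Lemma 9 with $m=1/\theta$, routing each end along a shortest path to $N_i$. Their weighted load is at most $2|A_i|m\rho2^i/\theta=2\theta2^i|A_i|$. The penalties of $A_i$ sum to at most $2^i(2\theta|A_i|+3|N_i|)$. The total weighted loss is therefore at most

$$
\tfrac12\alpha(E)+O(\theta)c(E)+O(\rho^{-3})\big(c(T)+\alpha(T)\big).
$$

This is at most half the weighted budget for a suitable $M_0=O(\rho^{-3})$. The total penalty of the plan is $O(c(E))$, so all losses are at most polynomial multiples of their budgets.

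Apply Fact 4, and let $D$ be the average graph. Let $B$ contain the edges that are rerouted in at least half of the plans, and let $\varphi_e$ be the average of their paths. Property 1 holds, and the flows have load at most $2M_0/\theta^2$.

For $e\in B$, the quantity $(c(\varphi_e)-c_e)^+$ is at most twice the average penalty of $e$. For $e\notin B$, let $D'$ be the average over the plans that do not reroute $e$. Then $E+D\ge\frac12(E+D')$. By convexity, $c_eR_D(e)$ is at most four times the average penalty of $e$.

So the left side of property 3 is at most $4/\tau$ times the penalty budget. It suffices to take $M=\lceil4M_0/\theta^2\rceil$. □

*Proof of Theorem 2* We give a halving step for an integral vector $x$. There are no bundles now.

Let $M_2$ be the constant of Lemma 10 for $\tau=\varepsilon^2$, and let $M_1$ be the constant of Lemma 5 for $\tau=\varepsilon^2/M_2$. Put $M=M_1+2M_2$ and $K=\lceil M/\varepsilon\rceil$. Apply Lemma 4 to $2x$. Let $E$ be the edge set of $G^*$, where each edge has the cost of its trail. Fact 1 gives a forest $T$ that satisfies (2) and $Mc(T)\le8\varepsilon c(x)$.

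Start with value $\frac14$ on every edge of $E$, and round as follows.

1. Apply Lemma 5 and round the good edges by Lemma 6(b). Let $E'$ be the set of bad edges.
2. Apply Lemma 10 to $E'$ and $T$. Process $B$ in order of nonincreasing cost, moving the fractional part of the current value of each $e$ onto $\varphi_e$. By property 1, a processed edge never changes again.
3. Round the edges of $E'-B$ that are good in Lemma 10 by Lemma 6(b), and round the others up.

Step 2 decreases no cut, and it places at most $M_2$ on each edge of $T$. Every final value on $E$ is at most $M_2+1$. Let $x'$ consist of the trails with these multiplicities, together with $M$ copies of $T$.

The copies of $T$ cover both the flow placed on $T$ and the errors proportional to $d_T$. So, as in (3),

$$
\lambda_{x'}(u,v)\ge\big(\tfrac12-O(\varepsilon)\big)\lambda_x(u,v)-C .
$$

At a vertex $v$, the edges of $E'$ contribute at most $(M_2+1)(\varepsilon^2d_E(v)/M_2+M_1)$. Interior occurrences contribute at most $(M_2+1)K$. Together with Lemma 6(b) and (2), this gives

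$$
d_{x'}(v)\le\big(\tfrac12+O(\varepsilon)\big)d_x(v)+C .
$$

Finally, $c(E)\le2c(x)$, and property 3 of Lemma 10 bounds the cost increase in Steps 2 and 3. Hence

$$
c(x')\le\big(\tfrac12+O(\varepsilon)\big)c(x).
$$

Let $x^*$ be optimal for (LP), and let $2^h$ be the least power of two that exceeds the number of edges of $G$. Start from $\lfloor2^h(1+4\varepsilon)x^*\rfloor$ and halve $h$ times, with the parameters $\varepsilon_j$ of Section 4.3.

The result has cost at most $(1+O(\varepsilon))c(x^*)$ and degrees at most $(1+O(\varepsilon))b_v+C$. Its connectivities are at least $(1+\varepsilon)r_{uv}-C$, so it meets every requirement of at least $C/\varepsilon$. □

## 8 Hard Examples for the Linear Program

The first example is due to Lau and Singh [13]; we check that it remains hard with parallel copies. For even $n$, take the complete bipartite graph between $\{h_1,h_2\}$ and $\{y_1,\dots,y_n\}$. Require $n/2$ paths between $h_1$ and $h_2$, and one path between each $y_i$ and $h_1$. The vector $x\equiv\frac12$ is feasible and has maximum degree $n/2$.

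In an integral solution, let $p_i$ and $q_i$ be the multiplicities of the two edges at $y_i$. Then $\max\{p_i,q_i\}\ge1$ for every $i$, and $\sum_i\min\{p_i,q_i\}\ge n/2$. So $h_1$ or $h_2$ has degree at least $3n/4$. Thus Theorem 1 needs a stronger relaxation than (LP), and a rounding of (LP) as in Theorem 2 cannot also meet the small requirements.

The second example shows that the comparison with the LP value in Theorem 2 needs parallel copies. Take three terminals with pairwise requirement $n$, and $n$ disjoint triangles with unit edge costs. Join the $i$-th vertex of every triangle to the $i$-th terminal by an edge of cost zero. Value $\frac12$ on the triangles and value $1$ elsewhere is feasible, at cost $3n/2$.

Now suppose each edge may be used only once. A triangle with fewer than two chosen edges has a vertex joined to neither of the other two, and this costs its terminal one unit of connectivity. If every connectivity is at least $n-t$, there are at most $3t$ such triangles, and the cost is at least $2(n-3t)$. For any fixed loss $t$, the ratio is at least $4/3-o(1)$.

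We leave three questions open. Does Theorem 1 hold without parallel copies? Can it be combined with a constant factor on the cost? Can the degree bound be improved to $b_v+O(1)$?
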